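\documentclass[a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\En}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\e}{\mathbf e}
\newcommand{\w}{\mathbf w}
\title{Lower bounds and a degree threshold for moment estimators of the mean reversion in the $\Gamma$-OU stochastic volatility model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider the $\Gamma$-OU model of Barndorff-Nielsen and Shephard, with returns $X_i$ and instantaneous variance $V_i$ observed over $n$ steps of fixed length. With probability tending to one, such data give the mean reversion $\lambda$ exactly. The explicit moment estimator of Hubalek and Posedel has an error of order $n^{-1/2}$. We study how far it can be improved by using all empirical moments of $(V_{i-1},V_i,X_i)$ up to a degree $d$, where $2\le d=n^{o(1)}$.

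The critical degree is $d^*=(\log n)^{3/2}(\log\log n)^{-1/2}$. Up to a small multiple of $d^*$, the optimal locally uniform rate is $n^{-1/2}(d+d^2/\log n)^{-3/2}$. From $10d^*$ on, it is $\exp(-\Theta(d\sqrt{\log d/\log n}))$. The lower bounds apply to all measurable functions of the moments, even if the other parameters are known. The upper bounds are given by explicit estimators.
\end{abstract}

\subsubsection*{KEYWORDS:} Empirical moments, minimax lower bounds, stochastic volatility models with jumps, non-regular estimation

\section{Introduction}
In the stochastic volatility models of Barndorff-Nielsen and Shephard \cite{BNS}, the variance jumps upwards and decays exponentially at a rate $\lambda$. Hubalek and Posedel \cite{HP} constructed an explicit estimator for these models from discrete observations of returns and variance. It is a function of empirical moments of degree at most two, and it is asymptotically normal with rate $n^{-1/2}$. In \cite[Section~5.2]{HP} they suggest that, by letting the number of moments grow with the sample size, one might do as well as the maximum likelihood estimator.

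Their main example is the $\Gamma$-OU model, and there the room for improvement is as large as it can be. The smallest ratio of consecutive variances gives $\lambda$ without error as soon as one observation interval contains no jump. This estimator goes back to \cite{DM}, and is studied for Ornstein-Uhlenbeck processes in \cite{JMV,BDY}. We ask how much of its accuracy survives when the sample is reduced to its moments.

For regular models, the efficiency of moment methods is a question of approximating the score. Carrasco and Florens \cite{CF} show that the generalized method of moments is efficient if and only if the score lies in the closed span of the moment conditions. Carron \cite{Car} computes the information that integer moments miss in the lognormal model. The $\Gamma$-OU model is not dominated and has no score, so this theory does not apply. Moreover, empirical moments of degree much larger than $\log n$ are governed by a few extreme observations and are far from normal.

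The closest lower bound we know is due to Hsieh, Kane, Kothari, Li, Mohanty and Tiegel \cite[Theorem~1.2]{HKK}. For a Gaussian sample and a noisy alternative, they bound the total variation distance between the laws of the symmetric polynomials of degree $O(\log n/\log\log n)$. They point to the expected failure of local limit theorems as a barrier at degree $\log n$. Our model is different, and our argument uses no limit theorem for the moments. It therefore continues past $\log n$, up to and beyond the degree at which the extreme observations begin to reveal $\lambda$.

Our results concern degrees $2\le d=n^{o(1)}$. Put $d^*=(\log n)^{3/2}(\log\log n)^{-1/2}$. The best rate at which a measurable function of the empirical moments of degree at most $d$ can estimate $\lambda$, locally uniformly in the parameter, is
\[
\begin{array}{ll}
n^{-1/2}d^{-3/2}&\text{for }2\le d\le\log n,\\[3pt]
n^{-1/2}d^{-3}(\log n)^{3/2}&\text{for }\log n\le d\le c_0d^*,\\[3pt]
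\exp\big(-\Theta(d\sqrt{\log d/\log n})\big)\quad&\text{for }d\ge10d^*.
\end{array}
\]
Here $c_0>0$ depends on the parameter. Thus up to degree $c_0d^*$ no use of the moments improves the rate of \cite{HP} by more than a factor $(\log n)^3$. The error can be made smaller than every power of $n$ if and only if $d/d^*\to\infty$.

The threshold has a simple explanation. The variances fill an interval of length of order $\log n$, and only its last part, of length of order $\log\log n$, is thinly populated. A polynomial of degree $d$ that is bounded on the rest of the interval can grow by a factor $\exp(\Theta(d\sqrt{\log\log n/\log n}))$ across this part. The factor becomes a power of $n$ when $d$ is of order $d^*$.

Section~\ref{model} describes the model and the class of estimators. Section~\ref{upper} gives two explicit estimators, and Section~\ref{lower} proves the lower bounds and deduces the rates above. Section~\ref{further} lists what remains open. The appendices collect the polynomial inequalities and the facts about jumps that we use.

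\section{The model}\label{model}
\subsection{The continuous time model}
The log-price $X$ and the variance $V$ solve
\[
dX(t)=(\mu+\beta V(t-))dt+\sqrt{V(t-)}\,dW(t)+\rho\,dZ_\lambda(t),\qquad
dV(t)=-\lambda V(t-)dt+dZ_\lambda(t).
\]
Here $W$ is a Brownian motion, $Z_\lambda$ is a compound Poisson process with intensity $\lambda\nu$ and exponential jumps of mean $1/\alpha$, and $V(0)$ has the stationary law $\pi=\Gamma(\nu,\alpha)$. These three are independent. The parameter is $\theta=(\lambda,\nu,\alpha,\mu,\beta,\rho)\in(0,\infty)^3\times\mathbb R^3$.

\subsection{Discrete observations and empirical moments}
Fix $\Delta>0$ and put $\gamma=e^{-\lambda\Delta}$ and $\epsilon=(1-\gamma)/\lambda$. Let $V_i=V(i\Delta)$. For the interval $((i-1)\Delta,i\Delta]$, let $X_i$ be the return, $Y_i$ the integrated variance, $N_i$ the number of jumps, $Z_i$ their sum, and $U_i$ their sum discounted at rate $\lambda$ to time $i\Delta$. As in \cite[Section~2.2]{HP},
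\begin{equation}\label{disc}
V_i=\gamma V_{i-1}+U_i,\quad Y_i=\epsilon V_{i-1}+\frac{Z_i-U_i}{\lambda},\quad
X_i=\mu\Delta+\beta Y_i+\rho Z_i+\sqrt{Y_i}\,W_i,
\end{equation}
where the $W_i$ are iid $N(0,1)$ and independent of $V_0$ and the jumps. We have $\gamma Z_i\le U_i\le Z_i$. The law of $U_i$ has an atom of mass $\gamma^\nu$ at zero. Conditioning on the jump times shows that it has a density bounded by $\alpha/\gamma$ on $(0,\infty)$.

An \emph{estimator of degree $d$} is a measurable function, which may depend on $n$, of
\[
T_{n,d}=\Big(\frac1n\sum_{i=1}^nX_i^pV_i^qV_{i-1}^r\ :\ p,q,r\in\mathbb N_0,\ 1\le p+q+r\le d\Big).
\]
The following assumption is in force in Sections~\ref{upper} and~\ref{lower}.
\begin{assumption}\label{ass}
The degrees $d=d_n$ satisfy $d_n\ge2$ and $\log d_n=o(\log n)$.
\end{assumption}
We write
\[
\ell=\log n,\quad L=\max(d,\ell),\quad D=d+\frac{d^2}{\ell},\quad
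S=d\sqrt{\frac{\log L}{\ell}},\quad d^*=\frac{\ell^{3/2}}{\sqrt{\log\ell}}.
\]
Every fixed power of $L$ is $n^{o(1)}$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\theta$ and $\Delta$, and are uniform for $\theta$ in compact sets. Inequalities are meant for large $n$, and ``with high probability'' means with probability tending to one. Distances between coordinate vectors are taken in the maximum norm $|\cdot|$.

\subsection{Some remarks}
The estimator of \cite{HP} has degree two. Estimators of degree $d$ include those defined by estimating equations that are sums of a polynomial of degree at most $d$ in $(V_{i-1},V_i,X_i)$, with arbitrary dependence on the parameter. They may also use the moments to infinite precision, since no continuity is required.

By \eqref{disc}, $\min_iV_i/V_{i-1}=\gamma$ with probability $1-(1-\gamma^\nu)^n$. Our lower bounds thus measure only what is lost by passing from the sample to $T_{n,d}$.

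\section{Two explicit estimators}\label{upper}
We estimate $\gamma$ and put $\hat\lambda=-\Delta^{-1}\log\hat\gamma$, with the value zero where this is undefined.

\subsection{A Newton step}
Let $\tilde\gamma,\tilde\nu,\tilde\alpha$ be the estimators of degree two obtained from \cite[Proposition~2]{HP}. They are smooth functions of averages with variance $O(1/n)$, so their errors are $O_P(n^{-1/2})$ uniformly on compact sets. Put $r=\lfloor(d-2)/4\rfloor$, $K=\lceil40/\tilde\alpha\rceil$ and $M=K\min(d,\ell)$. As in the construction of the Jackson kernel, define a polynomial $k$ of degree $r$ and a polynomial $p$ by
\[
k(M\sin^2t)=\frac{\sin((2r+1)t)}{(2r+1)\sin t},\qquad p(u)=u\,k(u)^4.
\]
With $\bar V=n^{-1}\sum_iV_{i-1}$, let
\[
\Psi(g)=\frac1n\sum_{i=1}^n(V_{i-1}-\bar V)\,p(V_i-gV_{i-1}).
\]
Since $\deg p\le d-1$, the function $\Psi$ is determined by $T_{n,d}$. Set $\hat\gamma=\tilde\gamma-\Psi(\tilde\gamma)/\Psi'(\tilde\gamma)$ if $|\Psi'(\tilde\gamma)|\ge\tilde\gamma^{\tilde\nu}\tilde\nu/(2\tilde\alpha^2)$, and $\hat\gamma=\tilde\gamma$ otherwise.

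\begin{theorem}\label{newton}
This estimator satisfies $\hat\lambda-\lambda=O_P((nD^3)^{-1/2})$, uniformly for $\theta$ in compact sets.
\end{theorem}
\begin{proof}
With high probability $K$ is bounded and at least $32/\alpha$, so we may treat it as a fixed integer with these properties. Then $(2r+1)^2/M$ is of order $D$. On $[0,M]$ we have $|k(u)|\le\min(1,C(Du)^{-1/2})$, and $|k'|\le CD$ by \eqref{markov}. Hence, on $[0,M]$,
\begin{equation}\label{pb}
|p(u)|\le C\min(u,D^{-2}u^{-1}),\qquad|p'(u)|\le C\min(1,(Du)^{-1/2}).
\end{equation}
By \eqref{markov} and \eqref{cheb}, $|p''|\le CD$ on $[-1/D,M]$. Also $p(0)=0$ and $p'(0)=1$.

The range $u>M$ is negligible. If $d\ge\ell$, then $\max_iU_i\le M/2$ with high probability, and we replace $p$ by zero beyond $M$. If $d<\ell$, then \eqref{cheb} gives $k(u)^4\le e^{2du/M}\le e^{\alpha u/16}$ for $u\ge M$. By \eqref{markov} on $[0,u]$, we get $|p|+|p'|+|p''|\le Cd^4ue^{\alpha u/16}$ there. As $E[e^{3\alpha U_1/4}]<\infty$, this range contributes $O(e^{-d})$ to the expectations below.

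From \eqref{pb} and the bounded density, $E[p(U_1)^2]\le CD^{-3}$. With $p_i=p(U_i)-E[p(U_i)]$,
\[
\Psi(\gamma)=\frac1n\sum_i(V_{i-1}-E[V_0])p_i-(\bar V-E[V_0])\frac1n\sum_ip_i.
\]
Both sums have orthogonal terms, so $\Psi(\gamma)=O_P((nD^3)^{-1/2})$. Since $|\tilde\gamma-\gamma|\max_iV_i=o_P(1/D)$, the supremum of $|\Psi''|$ between $\gamma$ and $\tilde\gamma$ is $O_P(D)$. When the Newton step is taken, Taylor's formula therefore gives
\[
\hat\gamma-\gamma=-\Psi(\gamma)/\Psi'(\tilde\gamma)+O_P(D/n)=O_P((nD^3)^{-1/2}).
\]
By passing to subsequences we may assume that $d$ is constant or tends to infinity. In the first case $\tilde\gamma$ also has the required rate. In the second, \eqref{pb} gives $E|p'(U_1)-1_{\{U_1=0\}}|\to0$. Then $\Psi'(\tilde\gamma)\to-\gamma^\nu\nu/\alpha^2$ in probability, and the step is taken with high probability.
\end{proof}

\subsection{A Hankel eigenvalue}
For large degrees we use the positivity of the $U_i$. Let
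\begin{equation}\label{hankel}
\hat\gamma=\inf_{\deg p\le(d-1)/2}\ \frac{\sum_{i=1}^nV_i\,p(V_{i-1})^2}{\sum_{i=1}^nV_{i-1}\,p(V_{i-1})^2},
\end{equation}
the infimum being over polynomials with a nonzero denominator. This is the smallest generalized eigenvalue of two Hankel matrices with entries from $T_{n,d}$. The test polynomial in the next proof is borrowed from the analysis of the Lanczos method, see \cite{Saad}.

\begin{theorem}\label{eigen}
If $d\ge d^*$, the estimator \eqref{hankel} satisfies $|\hat\lambda-\lambda|\le ne^{-S/5}$ with high probability, uniformly for $\theta$ in compact sets.
\end{theorem}
\begin{proof}
Define $b<b_+$ by $nP(V_0>b)=d^{1/4}$ and $nP(V_0>b_+)=d^{1/8}$. The hazard rate of $\pi$ tends to $\alpha$, so $b\sim\ell/\alpha$ and $b_+-b\sim(\log d)/(8\alpha)$. We claim that with high probability
\begin{itemize}
\item[(i)] at most $\sqrt d$ of $V_0,\dots,V_{n-1}$ exceed $b$, and none exceeds $2b$;
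\item[(ii)] those that exceed $b$ are at least $1/d$ apart;
\item[(iii)] for some $i\le n$ we have $V_{i-1}>b_+$ and $U_i=0$.
\end{itemize}
Claim (i) follows by taking expectations. Next fix $\gamma<\gamma_1<1$ and let $k\ge1$. If $V_0,V_k>b$, then $V_0>\gamma_1b/\gamma$ or $V_k-\gamma^kV_0>(1-\gamma_1)b$. The last variable is independent of $V_0$ and stochastically smaller than $V_0$. Hence $P(V_0>b,V_k>b)\le n^{-1-c}$. The expected number of pairs of exceedances at most $\ell^2$ steps apart thus tends to zero. Pairs further apart are independent up to an error $Ce^{-c\ell^2}$, by Lemma~\ref{mix}. So the expected number of pairs violating (ii) is at most $Cd^{-1/2}+o(1)$. The number of indices in (iii) has mean $\gamma^\nu d^{1/8}\to\infty$ and variance at most its mean plus $o(1)$. This proves the claim.

Take $i$ as in (iii), put $v_*=V_{i-1}$, and let $v_l$ run through the other values in (i). With the Chebyshev polynomial $\mathcal T_j$ of degree $j=\lfloor d/3\rfloor$, let
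\[
p(v)=\mathcal T_j(2v/b-1)\prod_l(v-v_l).
\]
Its degree is at most $(d-1)/2$. For $v\in[0,b]$, \eqref{cheblow} gives
\[
|p(v)/p(v_*)|\le2(2bd)^{\sqrt d}\exp\big(-j\sqrt{(b_+-b)/b}\big)\le e^{-S/10},
\]
because $3\sqrt8<10$ and $\sqrt d\log d=o(S)$ for $d\ge d^*$. All terms of $\sum_kU_kp(V_{k-1})^2$ with $V_{k-1}>b$ vanish. Therefore $0\le\hat\gamma-\gamma\le e^{-S/5}\sum_kU_k/v_*$, and $\sum_kU_k/v_*=o_P(n)$.
\end{proof}

\section{The lower bound}\label{lower}
Fix $\theta$, and let $\theta'$ be obtained by replacing $\lambda$ with $\lambda'=\lambda-\delta$, where $0<\delta=\delta_n\le n^{-1/2}$. We shall bound the total variation distance between the two laws of $T_{n,d}$.

We first show that Gaussian noise can be added to the moments almost without changing their law. This turns every test into a smooth function. We then bound the effect of one observation in units of that noise. Finally we change $\lambda$ one interval at a time.

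\subsection{Preliminaries}
By centering the returns and rescaling time, $V$ and $X$, we may assume $\mu=0$ and $\Delta=\alpha=1$. This transforms $T_{n,d}$ by a bijection that does not involve $\lambda$.

Write $\omega=(v,v',x)$, $\omega_i=(V_{i-1},V_i,X_i)$ and $\e=(0,1,\rho)$. A jump of size $t$ at the very end of the $i$-th interval would add $t\e$ to $\omega_i$. Let $\phi_0(\omega)$ be the vector of nonconstant monomials of degree at most $d$, and put
\[
\phi(\omega)=\phi_0(v\e)+\phi_0(\omega)-\phi_0(v'\e),\qquad T=\sum_{i=1}^n\phi(\omega_i).
\]
The extra terms telescope, so $T_{n,d}$ is a function of $(V_0,V_n,T)$.

A \emph{path} is a vector $\w=(v_0,v_1,v_2,v_3,x_1,x_2,x_3)$. We call its coordinates other than $v_0$ and $v_3$ \emph{inner}. Let $\Phi(\w)=\sum_{j=1}^3\phi_0(v_{j-1},v_j,x_j)$, and let $\mathbb F$ be the span of the values of the inner partial derivatives of $\Phi$. As these are polynomials, their values on any cube already span $\mathbb F$. With the linear map $\iota(\omega)=(0,v,v',\gamma v',\rho v,x,\beta\epsilon v')$ we have
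\begin{equation}\label{ident}
\begin{aligned}
\partial_x\phi(\omega)&=\partial_{x_2}\Phi(\iota(\omega)),\qquad
\partial_v\phi(\omega)=(\partial_{v_1}+\rho\partial_{x_1})\Phi(\iota(\omega)),\\
\partial_{v'}\phi(\omega)&=\partial_{v_2}\Phi(\iota(\omega))-(\partial_{v_2}+\rho\partial_{x_2})\Phi(\iota(v'\e)).
\end{aligned}
\end{equation}
Since $\phi(0)=0$, it follows that $\phi$ takes values in $\mathbb F$.

Put $h=L^{-7}$. For a cube $Q\subset\mathbb R^7$, let $\kappa(Q)$ be the largest $\kappa$ such that, under both $\theta$ and $\theta'$, the law of $(V_0,\dots,V_3,X_1,X_2,X_3)$ dominates $\kappa$ times Lebesgue measure on $Q$. Let $\kappa(\w)=\kappa(\w+[-h,h]^7)$.

\subsection{Adding Gaussian noise}
The next proof combines Auerbach's choice of a basis with the splitting method known from limit theorems in total variation, see for example \cite{BC}.

\begin{lemma}\label{noise}
There are a constant $C_1$ and a centered Gaussian vector $\xi$ in $\mathbb F$, independent of the data, with the following properties.
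\begin{itemize}
\item[(a)] Under both $\theta$ and $\theta'$, the total variation distance between the laws of $(V_0,V_n,T)$ and $(V_0,V_n,T+\xi)$ tends to zero.
\item[(b)] Let $\|\cdot\|$ be the Cameron-Martin norm of $\xi$. If $|\w|\le L^2$ and $n\kappa(\w)\ge L^{C_1}$, every inner partial derivative satisfies $\|\partial\Phi(\w)\|\le L^{C_1}(n\kappa(\w))^{-1/2}$.
\end{itemize}
\end{lemma}
\begin{proof}
Tile $\mathbb R^7$ by cubes of side $h$. Call a tile $Q$ admissible if it meets $\{|\w|\le L^2\}$ and $n\kappa(Q)\ge L^A$, where the large constant $A$ is chosen below. There are at most $L^{64}$ such tiles. Fix one, and let $k=\dim\mathbb F\le(d+1)^3$.

Among the values of the inner partial derivatives on $Q$, choose $k$ vectors $f_j=\partial_{(j)}\Phi(\w_j)$ with maximal absolute determinant. Here $(j)$ denotes an inner coordinate. We use the $f_j$ as a basis of $\mathbb F$. By Cramer's rule, all inner partial derivatives on $Q$ lie in $[-1,1]^k$. By \eqref{markov} they have Lipschitz constant at most $14d^2/h$. So there are cubes $R_j\subset Q$ of side $r=h/(140d^2k^2)$ with
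\begin{equation}\label{near}
|\partial_{(j)}\Phi-f_j|\le1/(10k^2)\quad\text{on }R_j.
\end{equation}

Work under either parameter, and cut the sample into $\lfloor n/3\rfloor$ consecutive paths that share only their endpoints. Given the data, label the paths independently, each with at most one label. The probability of label $j$ is the density of $k^{-1}\kappa(Q)\,\mathrm{Leb}|_{R_j}$ with respect to the law of a path, which is at most $1/k$. A path with label $j$ is then uniform on $R_j$. The number of such paths has mean $m_0=\lfloor n/3\rfloor\kappa(Q)r^7/k$. Its variance is at most $C\ell^2m_0$, by Lemma~\ref{mix} applied to lags above $\ell^2$. Outside an event of probability $Ck\ell^2/m_0$, we can thus form at least $m_0/2$ disjoint groups, each containing one path of every label.

Condition on the labels and on all data except the coordinate $(j)$ of each path with label $j$, for all $j$. This fixes $V_0$ and $V_n$. By the Markov property, the hidden coordinates are independent and uniform on intervals of length $r$. A group contributes to $T$ a constant plus $\psi(t)$, where $t$ is uniform on $[-r/2,r/2]^k$ and $\psi(0)=0$. By \eqref{near}, $\psi-\mathrm{id}$ has Lipschitz constant at most $1/(10k)$. Hence $\psi$ is injective and its Jacobian determinant is at most $e^{1/10}$. By the contraction principle its image contains $[-r',r']^k$, where $r'=(1-1/(10k))r/2$. As $(2r'/r)^k\ge9/10$, the law of $\psi(t)$ dominates one half of the uniform law on $[-r',r']^k$.

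We may therefore let independent fair coins decide which groups contribute such a uniform vector. Outside an event of probability $C/m_0$, at least $m_0/8$ groups do. The sum of their vectors has independent coordinates, each with a unimodal density bounded by $C/(r\sqrt{m_0})$. Consequently, adding $\sum_ja_jf_j$ to $T$ changes the law of $(V_0,V_n,T)$ in total variation by at most
\[
\frac{C\sum_j|a_j|}{r\sqrt{m_0}}+\frac{Ck\ell^2}{m_0}.
\]

Let $\xi_Q=L^{-A}\sqrt{n\kappa(Q)}\sum_jg_{Q,j}f_j$, with independent standard normal $g_{Q,j}$. Adding $\xi_Q$ changes the law by at most $L^{C'-A}$, where $C'$ does not depend on $A$. Take $A\ge C'+65$ and let $\xi$ be the sum of the $\xi_Q$ over all admissible tiles. The triangle inequality gives (a). The Cameron-Martin norm of $\xi$ is at most that of $\xi_Q$, so $\|\partial\Phi\|\le\sqrt k\,L^A(n\kappa(Q))^{-1/2}$ on $Q$. A tile containing $\w$ has $\kappa(Q)\ge\kappa(\w)$, and (b) follows.
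\end{proof}

\subsection{The size of a single observation}
A \emph{state} is a vector $\zeta=(v,u,z,w)$ with $v\ge0$ and $0\le\gamma z\le u\le z$. We put $y=\epsilon v+(z-u)/\lambda$ and
\[
\omega(\zeta)=(v,\ \gamma v+u,\ \beta y+\rho z+\sqrt y\,w),\qquad\En(\zeta)=v+z+w^2/2.
\]
Under $\theta$ we have $\omega_i=\omega(\zeta_i)$ with $\zeta_i=(V_{i-1},U_i,Z_i,W_i)$, and
\begin{equation}\label{expm}
E[e^{0.95\,\En(\zeta_i)}]\le C.
\end{equation}
For $t\ge0$ write $t\circ\zeta=(tv,tu,tz,\sqrt t\,w)$. This operation multiplies both $\omega(\zeta)$ and $\En(\zeta)$ by $t$. We measure how likely a state is by
\begin{align*}
b(u,z)&=P_\theta(|U_1-u|\le h,\ |Z_1-z|\le h,\ N_1\le\ell/10),\\
q(\zeta)&=\min\big\{e^{-v-w^2/2}\,b(u,z),\ e^{-\gamma v-u}\big\}.
\end{align*}

\begin{lemma}\label{likely}
(a) If $\En(\zeta)\le2\ell$, then $q(\zeta)\ge L^{-C}e^{-\En(\zeta)}$.

(b) With high probability under $\theta$, for all $i\le n$ and $t\in[0,1]$,
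\[
\En(\zeta_i)\le1.1\ell\qquad\text{and}\qquad nq(t\circ\zeta_i)\ge L^{-C}n^{(1-t)/10}.
\]
\end{lemma}
\begin{proof}
(a) Consider a single jump with size in $[z,z+h/2]$. Let its time be within $ch/\ell$ of a time at which a jump of size $z$ is discounted to $u$. This shows $b(u,z)\ge L^{-C}e^{-z}$. Also $\gamma v+u\le\En(\zeta)$.

(b) By \eqref{expm} and the Poisson and gamma tails, with high probability $\En(\zeta_i)\le1.1\ell$, $N_i\le\ell/10$ and $e^{-V_i}\ge L^{-C}/n$ for all $i$. Then $ne^{-tV_i}\ge L^{-C}n^{1-t}$, so it remains to treat $q_1(\zeta)=e^{-v-w^2/2}b(u,z)$.

Cover $[0,2\ell]^2$ by at most $L^{17}$ squares $R$ of side $h$. On $R$ we have $b\ge b_R$, where $b_R=P((U_1,Z_1)\in R,N_1\le\ell/10)$. The variable $V_0+W_1^2/2$ has law $\Gamma(\nu+1/2,1)$ and is independent of the jumps. For $\eta\in[n^{-2},1]$ this gives
\[
P\big((U_1,Z_1)\in R,\ N_1\le\ell/10,\ q_1(\zeta_1)<\eta\big)\le b_R\,P\big(V_0+W_1^2/2>\log(b_R/\eta)\big)\le C\ell^\nu\eta.
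\]
Summing over $R$ and $i$, we see that with high probability $q_1(\zeta_i)\ge L^{-\nu-18}/n$ for all $i$.

Now let $1/2\le t\le1$. Multiplying all jump sizes by $t$ maps the configurations counted in $b(u,z)$ into those counted in $b(tu,tz)$. It multiplies their probability by $t^{N_1}e^{(1-t)Z_1}\ge e^{(1-t)(z-h-\ell/5)}$. Hence
\[
q_1(t\circ\zeta)\ge c\,q_1(\zeta)\,e^{(1-t)(\En(\zeta)-\ell/5)}.
\]
If $t\En(\zeta_i)>0.9\ell$, then $t>1/2$ and this proves the claim. Otherwise the claim follows from (a).
\end{proof}

\begin{lemma}\label{grad}
There is a constant $C_2$ with the following property. If $\En(\zeta)\le2\ell$ and $nq(\zeta)\ge L^{C_2}$, the first partial derivatives of $\phi$ have norm at most $L^{C_2}(nq(\zeta))^{-1/2}$ within distance $h$ of $\omega(\zeta)$.
\end{lemma}
\begin{proof}
We first bound a transition density. Let $(v,u,z,w)$ be any state with $\En\le2\ell$, and let $x$ be its return. Suppose that $\hat v-v$ and $\hat u-u$ lie in $[L^{-6}/2,CL^{-4}]$, and that $|\hat x-x|\le CL^{-4}$. We claim that, given $V_0=\hat v$, the absolutely continuous part of the law of $(V_1,X_1)$ has density at least
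\begin{equation}\label{dens}
L^{-C}b(u,z)e^{-w^2/2}
\end{equation}
at $(\gamma\hat v+\hat u,\hat x)$, under both parameters.

Take a configuration counted in $b(u,z)$. Add one jump at an arbitrary time, with the size that makes $V_1=\gamma\hat v+\hat u$. This size is positive and $O(L^{-4})$. Since $\hat v-v\ge L^{-6}/2$ and $h=L^{-7}$, we then have $y+cL^{-6}\le Y_1\le y+CL^{-4}$. The conditional mean of $X_1$ is within $CL^{-4}$ of $\beta y+\rho z$. So $\hat x$ lies at most $|w|+C/L$ standard deviations from the mean. As $|w|\le2\sqrt\ell$, the normal density at $\hat x$ is at least $c\ell^{-1/2}e^{-w^2/2}$. Now \eqref{mecke} gives \eqref{dens} under $\theta$. Passing to $\theta'$ changes $V_1$ and $Y_1$ by $O(\delta\ell)=o(h)$, and the likelihood of a configuration by a factor $1+o(1)$. The same argument therefore applies under $\theta'$.

Let $\omega(\zeta)=(v,v',x)$. The three steps of the path $\iota(\omega(\zeta))$ come from the states $(0,v,v,0)$, $\zeta$ and $(v',0,0,0)$. Describe paths by the seven coordinates $v_0$, $v_j-\gamma v_{j-1}$ and $x_j$, $j=1,2,3$. Let $\mathcal B$ be the box obtained from $\iota(\omega(\zeta))$ by increasing each of them by an amount in $[L^{-6},L^{-4}]$. Within distance $h$ of $\mathcal B$, the bound \eqref{dens} applies to all three steps, and the density of $V_0$ is at least $L^{-C}$. By Lemma~\ref{likely}(a), $b(v,v)\ge L^{-C}e^{-v}$ and $b(0,0)\ge L^{-C}$. Thus $\kappa(\w)\ge L^{-C}q(\zeta)$ on $\mathcal B$.

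Lemma~\ref{noise}(b) now bounds the inner partial derivatives on $\mathcal B$ by $L^C(nq(\zeta))^{-1/2}$. Apply \eqref{cheb} in each of the seven coordinates with $\tau=CL^{-2}$. Since $d\le L$, the bound extends, up to a constant factor, to all paths within $L^{-6}$ of $\iota(\omega(\zeta))$. It also holds near $\iota(v'\e)$, because $v'\e=\omega(0,v',v',0)$ and $q(0,v',v',0)\ge L^{-C}e^{-v'}\ge L^{-C}q(\zeta)$. The lemma follows from \eqref{ident}.
\end{proof}
The proof also shows that admissible tiles exist, so $\xi$ is nondegenerate on $\mathbb F$. Both lemmas remain true, with the same norm, if $\theta$ and $\theta'$ exchange roles.

\begin{proposition}\label{trunc}
There are a constant $C_3$ and a smooth map $\tilde\phi:\mathbb R^3\to\mathbb F$ such that:
\begin{itemize}
\item[(a)] $\tilde\phi$ and its partial derivatives of order one and two have norm at most $B=L^{C_3}e^{C_3S}$.
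\item[(b)] With high probability under both $\theta$ and $\theta'$, $\tilde\phi(\omega_i)=\phi(\omega_i)$ for all $i\le n$.
\item[(c)] Let $\zeta$ be a state for either parameter with $\En(\zeta)\le0.9\ell$. Then $\tilde\phi=\phi$ near $\omega(\zeta)$, and at $\omega(\zeta)$ the norms in (a) are at most $L^{C_3}n^{-1/2}e^{\En(\zeta)/2}$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $\En(\zeta)\le0.9\ell$. By Lemma~\ref{likely}(a), Lemma~\ref{grad} applies to $t\circ\zeta$ for all $t\in[0,1]$. Integrating from $\phi(0)=0$ along the ray, we get $\|\phi\|\le L^Cn^{-1/2}e^{\En(\zeta)/2}$ within distance $h$ of $\omega(\zeta)$.

Next consider the event in Lemma~\ref{likely}(b), and let $|\omega|\le h$. For any first partial derivative, Lemma~\ref{grad} bounds the polynomial $t\mapsto\partial\phi(t\omega_i+\omega)$ by $L^C$ on $[0,1-\tau]$, where $\tau=C(\log L)/\ell=o(1)$. By \eqref{cheb} it is bounded by $L^Ce^{CS}$ on $[0,1]$. Integrating again, we find $B'=L^Ce^{CS}$ such that $\|\phi\|\le B'$ within distance $h$ of every $\omega_i$.

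Let $\mathcal A$ be the deterministic set of points $\omega$ with $\|\phi\|\le B'$ on $\omega+[-h,h]^3$. It contains both kinds of points just considered. By mollifying an indicator, choose a smooth $\chi$ that is one within $h/4$ of $\mathcal A$, vanishes at distance more than $3h/4$, and has derivatives up to order two bounded by $Ch^{-2}$. Put $\tilde\phi=\chi\phi$. On the cubes $\omega+[-h,h]^3$, each differentiation of $\phi$ costs at most a factor $d^2/h$, by \eqref{markov}. This gives (a), (b) and (c).
\end{proof}

\subsection{Changing the mean reversion}
We imitate the slower decay under $\theta'$ by small jumps at the ends of the intervals. Define a law $\bar P$ as follows. Start from $V_0\sim\pi$. Given $V_{i-1}$, draw the jumps and $W_i$ as under $\theta$, and compute $\zeta_i$ and $Y_i$ with the rate $\lambda$. Let $t_i$ be the amount by which the variance at time $i$ would be larger if, in this interval, it decayed at rate $\lambda'$. Record
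\[
\omega_i=\omega(\zeta_i)+t_i\e,
\]
and continue from the second coordinate of $\omega_i$. Let $\F_i$ be generated by $V_0$ and the draws up to step $i$.

Within one interval, the two variance curves differ at time $t$ by $\delta\int_{i-1}^te^{-\lambda'(t-s)}V(s)\,ds$, where $V$ is the curve with rate $\lambda$. If $Y_i'$ is the integral of the other curve, we thus have
\begin{equation}\label{ti}
0\le t_i\le\delta Y_i,\qquad0\le Y_i'-Y_i\le\delta Y_i.
\end{equation}
Under $\bar P$ the recorded variances come from a process with decay rate $\lambda'$ and jump intensity $\lambda\nu$. They are stochastically smaller than $\Gamma(\lambda\nu/\lambda',1)$. So \eqref{expm} holds under $\bar P$, and also if the shifts $t_i$ are omitted from some step on.

Let $g$ be measurable with $|g|\le1$, and put
\[
\tilde T=\sum_{i=1}^n\tilde\phi(\omega_i),\qquad G(v_0,f)=\int E[g(v_0,v,f+\xi)]\,\pi(dv),\quad f\in\mathbb F.
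\]
Differentiating the Gaussian density shows that the derivatives of $G$ in $f$ satisfy
\begin{equation}\label{smooth}
|G|\le1,\qquad|G'[f_1]|\le\|f_1\|,\qquad|G''[f_1,f_1]|\le2\|f_1\|^2.
\end{equation}
The same bounds hold before integration over $v$. All estimates below are uniform in $g$.

\begin{lemma}\label{reduce}
We have
\[
|E_{\theta'}[g(V_0,V_n,T)]-E_\theta[g(V_0,V_n,T)]|\le|\bar E[G(V_0,\tilde T)]-E_\theta[G(V_0,\tilde T)]|+C\delta\sqrt n+o(1).
\]
\end{lemma}
\begin{proof}
Under either parameter, Lemma~\ref{noise}(a) and Proposition~\ref{trunc}(b) let us replace $T$ by $\tilde T+\xi$ at a cost $o(1)$. With high probability the last $\lceil\ell^2\rceil$ states have $\En\le\ell/2$. By Proposition~\ref{trunc}(c) they then contribute at most $L^Cn^{-1/4}$ to $\tilde T$ in norm. We delete these terms, replace $V_n$ by an independent variable with law $\pi$ using Lemma~\ref{mix}, and restore the terms. Each step costs $o(1)$. Hence $E[g(V_0,V_n,T)]=E[G(V_0,\tilde T)]+o(1)$ under both parameters.

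It remains to compare $\bar P$ and $P_{\theta'}$. Under both, the $V_i$ are the same functions of $V_0$ and the jumps. The jump intensities are $\lambda\nu$ and $\lambda'\nu$, which contributes at most $Cn\delta^2$ to the Kullback-Leibler divergence. Given $V_0$ and the jumps, the returns are independent, with laws $N(\beta Y_i+\rho Z_i+\rho t_i,Y_i)$ and $N(\beta Y_i'+\rho Z_i,Y_i')$ respectively. By \eqref{ti}, each contributes at most $C\delta^2(1+Y_i)$. Pinsker's inequality completes the proof.
\end{proof}

For $t\ge0$, let $H_i(t)$ be the expectation of $G(V_0,\tilde T)$ when $\omega_1,\dots,\omega_{i-1}$ are as recorded under $\bar P$, the $i$-th observation is $\omega(\zeta_i)+t\e$, and the chain then continues under $\theta$. It is $\F_i$-measurable. Put $M_0=E_\theta[G(V_0,\tilde T)|V_0]$ and $M_i=H_i(t_i)$. Then
\begin{equation}\label{mart}
\bar E[H_i(0)|\F_{i-1}]=M_{i-1},\qquad M_n=G(V_0,\tilde T).
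\end{equation}
The next lemma says that, below the critical degree, $H_i$ is nearly a polynomial of degree $d$, whatever the test $g$.

\begin{lemma}\label{poly}
Suppose $B\le n^{0.01}$, and let $m=\ell/100$. There are $\F_i$-measurable polynomials $p_i$ of degree at most $d$ and variables $R_i\ge0$ such that
\[
|H_i(t)-p_i(t)|\le tR_i\quad(0\le t\le m),\qquad\bar E[Y_iR_i]\le n^{-3/4}.
\]
\end{lemma}
\begin{proof}
In this proof, $\zeta_k$ for $k>i$ denotes the states of the continuation with $t=0$. Let $W_k'$ be further independent standard normal variables. By \eqref{disc}, the continuation with $t=s^2$ can be realized as
\[
\omega_k(s)=\omega(\zeta_k)+s^2\mathbf a_k+sW_k'\mathbf b_k,\qquad i\le k\le n.
\]
Here $\mathbf a_i=\e$ and $\mathbf b_i=0$, while $\mathbf a_k=\gamma^{k-i-1}(1,\gamma,\beta\epsilon)$ and $\mathbf b_k=(0,0,(\epsilon\gamma^{k-i-1})^{1/2})$ for $k>i$. For $s^2\le m$, the point $\omega_k(s)$ comes from a state with $\En$ at most
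\[
\En_k^*=\En(\zeta_k)+m+W_k'^2/2.
\]
For $k=i$, add $s^2$ to both $u$ and $z$. For $k>i$, increase $v$ and use $(\sqrt y\,w+\sqrt{y'}\,w')^2\le(y+y')(w^2+w'^2)$.

Put $\eta_k=\min(1,n^{-0.45}e^{\En_k^*/2})$ and $f_k(s)=\tilde\phi(\omega_k(s))$. By Proposition~\ref{trunc}(a) and (c), for $s^2\le m$ both $\|f_k'(s)\|$ and $\|f_k''(s)\|$ are at most
\[
\Lambda_k=C\ell\,n^{0.01}\gamma^{(k-i)/2}(1+W_k'^2)\,\eta_k.
\]
Let $\tilde T(s)$ be the corresponding value of $\tilde T$. By \eqref{smooth}, the difference $G(V_0,\tilde T(s))-G(V_0,\tilde T(0))$ is within $s^2(\sum_k\Lambda_k)^2$ of
\[
\sum_kG'(V_0,\tilde T(0))[f_k(s)-f_k(0)].
\]
Changing the sign of $W_k'$ exchanges $f_k(s)$ and $f_k(-s)$, and does not affect $\tilde T(0)$. When taking the expectation given $\F_i$, we may therefore replace $f_k$ by its even part.

If $\En_k^*\le0.9\ell$, then $f_k(s)=\phi(\omega_k(s))$, and the even part is a polynomial of degree at most $d$ in $t=s^2$. The conditional expectations of these terms, together with $H_i(0)$, define $p_i$. If $\En_k^*>0.9\ell$, the even part is within $t\Lambda_k$ of $f_k(0)$. The first assertion thus holds with
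\[
R_i=\bar E\Big[\Big(\sum_k\Lambda_k\Big)^2+\sum_k\Lambda_k1_{\{\En_k^*>0.9\ell\}}\Big|\F_i\Big].
\]
Both $\eta_k^2$ and the indicator are at most $(n^{-0.9}e^{\En_k^*})^{0.9}$. Apply the Cauchy-Schwarz inequality to the first sum, and then H\"older's inequality with \eqref{expm}. This gives $\bar E[Y_iR_i]\le C\ell^2n^{0.02-0.81+0.009}\le n^{-3/4}$.
\end{proof}

\begin{lemma}\label{dom}
For every measurable $F\ge0$, which may depend on $\F_{i-1}$,
\[
\bar E\Big[\frac{\min(Y_i,1)}{N_i+1}\int_0^\infty F(\omega(\zeta_i)+t\e)\,e^{-2t}dt\,\Big|\,\F_{i-1}\Big]\le C\,\bar E[F(\omega(\zeta_i))|\F_{i-1}].
\]
\end{lemma}
\begin{proof}
Apply \eqref{mecke} to the expectation on the right. Write the size of the added jump as $z=te^{\lambda\tau}$, and keep only $\tau\le\min(Y_i,1)/(1+t)$. The jump adds $t$ to the variance at time $i$. It adds $\eta=(z-t)/\lambda\le C\min(Y_i,1)$ to $Y_i$, and $\rho t+\beta_1\eta$ to the conditional mean of the return, where $\beta_1=\beta+\rho\lambda$. For all real $x$,
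\[
\frac{(x-\beta_1\eta)^2}{Y_i+\eta}\le\frac{x^2}{Y_i}+\beta_1^2\eta.
\]
So the new normal density of the return is at least $c$ times the old one shifted by $\rho t$. Moreover $e^{-z}dz\ge ce^{-t}dt$. Integration over $\tau$ gives the weight $c\min(Y_i,1)e^{-t}/(1+t)\ge c\min(Y_i,1)e^{-2t}$.
\end{proof}

We can now prove the main result, by a replacement argument of Lindeberg type.

\begin{theorem}\label{main}
For every $\theta$ there are $c_0,C_0>0$ such that the following holds under Assumption~\ref{ass}. Let $\mathrm{TV}_n$ be the total variation distance between the laws of $T_{n,d}$ under $\theta$ and under $\theta'=(\lambda-\delta,\nu,\alpha,\mu,\beta,\rho)$.
\begin{itemize}
\item[(a)] If $d\le c_0d^*$ and $\delta=a(nD^3)^{-1/2}$ with fixed $0<a\le1$, then $\limsup_n\mathrm{TV}_n\le C_0a$.
\item[(b)] If $\delta=n^{-3}e^{-C_0S}$, then $\mathrm{TV}_n\to0$.
\end{itemize}
\end{theorem}
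\begin{proof}
The rescaling of time multiplies $\delta$ by a constant. This is harmless, since (a) is trivial for $a\ge1/C_0$. By Lemma~\ref{reduce} it suffices to bound $|\bar E[G]-E_\theta[G]|$.

(a) For $d\le c_0d^*$ we have $S\le2c_0\ell$. Choose $c_0$ so small that $B\le n^{0.01}$. Put
\[
A=\sum_{i=1}^n\bar E|M_i-H_i(0)|,\qquad\sigma_i^2=\bar E[(H_i(0)-M_{i-1})^2].
\]
By \eqref{mart}, $|\bar E[G]-E_\theta[G]|\le A$. Since $|H_i|\le1$, we also have
\[
\sigma_i^2=\bar E[H_i(0)^2]-\bar E[M_{i-1}^2]\le\bar E[M_i^2]-\bar E[M_{i-1}^2]+2\bar E|M_i-H_i(0)|.
\]
Summing gives $\sum_i\sigma_i^2\le1+2A$.

Let $J_i^2=\int_0^m(H_i(t)-M_{i-1})^2e^{-2t}dt$. Lemma~\ref{edge}, applied to $p_i-M_{i-1}$, gives $|p_i'|\le CD^{3/2}(J_i+R_i)$ on $[0,1]$. On the event $\{t_i\le1\}$, Lemma~\ref{poly} and \eqref{ti} therefore give
\[
|M_i-H_i(0)|\le C\delta D^{3/2}\,Y_i(J_i+R_i).
\]
The complementary event has probability at most $\delta^4\bar E[Y_i^4]\le Cn^{-2}$. Given $\F_{i-1}$, the value $H_i(t)$ is a function of $\omega(\zeta_i)+t\e$. So the Cauchy-Schwarz inequality and Lemma~\ref{dom} yield
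\[
\bar E[Y_iJ_i]\le\bar E\Big[\frac{Y_i^2(N_i+1)}{\min(Y_i,1)}\Big]^{1/2}\bar E\Big[\frac{\min(Y_i,1)}{N_i+1}J_i^2\Big]^{1/2}\le C\sigma_i.
\]
As $\delta D^{3/2}=an^{-1/2}$, we arrive at
\[
A\le Can^{-1/2}\sum_{i=1}^n(\sigma_i+n^{-3/4})+o(1)\le Ca\sqrt{1+2A}+o(1).
\]
Solving this inequality gives $A\le Ca+o(1)$.

(b) Couple $\bar P$ and $P_\theta$ by using the same $V_0$, jumps and $W_i$. The variances at time $i$ differ by $\sum_{k\le i}\gamma^{i-k}t_k$, which has mean at most $C\delta$. Since $|\sqrt y-\sqrt{y'}|\le|y-y'|^{1/2}$, the two versions of $\omega_i$ differ by at most $C\sqrt\delta$ in mean. By \eqref{smooth} and Proposition~\ref{trunc}(a), $|\bar E[G]-E_\theta[G]|\le CBn\sqrt\delta$. This tends to zero if $C_0\ge2C_3$.
\end{proof}

\subsection{The optimal rates}
Call a rate $r_n$ \emph{attainable} at $\theta$ if, for some estimators of degree $d_n$, the error in $\lambda$ is $O_P(r_n)$ uniformly on a neighborhood of $\theta$.

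\begin{corollary}
Let Assumption~\ref{ass} hold, and let $c_0,C_0$ be as in Theorem~\ref{main}.
\begin{itemize}
\item[(a)] If $d\le c_0d^*$, then $r_n$ is attainable if and only if $\liminf_nr_n\sqrt{nD^3}>0$.
\item[(b)] If $d\ge10d^*$, then $e^{-S/10}$ is attainable and $e^{-(C_0+1)S}$ is not.
\item[(c)] All rates $n^{-k}$, $k\in\mathbb N$, are attainable if and only if $d/d^*\to\infty$.
\end{itemize}
The same statements hold if all parameters except $\lambda$ are known.
\end{corollary}
\begin{proof}
Every estimator of degree $d$ satisfies Le Cam's two-point inequality
\[
P_\theta(|\hat\lambda-\lambda|\ge\delta/2)+P_{\theta'}(|\hat\lambda-\lambda'|\ge\delta/2)\ge1-\mathrm{TV}_n.
\]
Take $\delta$ from either part of Theorem~\ref{main}, with $a<1/C_0$. Then no attainable rate is $o(\delta)$ along a subsequence. Together with Theorem~\ref{newton}, this gives (a). For $d\ge d^*$ we have $S\ge\ell d/d^*$, while $S=O(\ell)$ along any subsequence on which $d/d^*$ is bounded. So (b) and (c) follow from Theorems~\ref{eigen} and~\ref{main}(b). The last statement holds because $\theta$ and $\theta'$ differ only in $\lambda$.
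\end{proof}

\section{Further developments}\label{further}
\subsection{The critical window and very large degrees}
For $c_0d^*<d<10d^*$, our bounds place the optimal error between two powers of $n$, but do not identify the exponent. We have not treated degrees that grow like a power of $n$. Some restriction on the degree is needed for a lower bound: for $d\ge2n-1$, Lagrange interpolation shows that \eqref{hankel} equals $\min_iV_i/V_{i-1}$ almost surely.

\subsection{Other statistics and other models}
The lower bounds concern integer moments. They do not cover trigonometric moments, or estimating functions whose weights are not polynomials in $V_{i-1}$. The proofs also use the finite activity and the exponential jump sizes of the $\Gamma$-OU model, and we make no claim for the IG-OU model.

\appendix
\section{Polynomial inequalities}
Let $p$ be a polynomial of degree at most $d$, and $I$ an interval of length $m$. The following inequalities of Markov, Nikolskii and Chebyshev are classical, see \cite{BE}:
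\begin{gather}
\sup_I|p'|\le\frac{2d^2}{m}\sup_I|p|,\qquad\sup_Ip^2\le\frac{(d+1)^2}{m}\int_Ip^2,\label{markov}\\
|p(x)|\le e^{2d\sqrt\tau}\sup_I|p|\qquad\text{if }\operatorname{dist}(x,I)\le\tau m.\label{cheb}
\end{gather}
The first and the third extend to polynomials with values in a normed space, by applying linear functionals. The Chebyshev polynomial $\mathcal T_j$ is bounded by one on $[-1,1]$, and
\begin{equation}\label{cheblow}
\mathcal T_j(1+2\tau)=\cosh(2j\operatorname{arsinh}\sqrt\tau)\ge\tfrac12e^{j\sqrt\tau},\qquad0\le\tau\le1.
\end{equation}

\begin{lemma}\label{edge}
For $d,m\ge2$ and every polynomial $p$ of degree at most $d$,
\[
\sup_{[0,1]}|p'|^2\le C\Big(d+\frac{d^2}{m}\Big)^3\int_0^mp(t)^2e^{-2t}dt.
\]
\end{lemma}
\begin{proof}
Denote the integral by $J^2$. Let $j=\min(d,\lfloor m\rfloor)$ and $f(t)=p(t)(1-t/j)^j$. Then $\deg f\le2d$ and $\int_0^jf^2\le J^2$. By \eqref{markov}, $|f|+|f'|\le C(d^2/j)^{3/2}J$ on $[0,j]$. On $[0,1]$, the function $(1-t/j)^{-j}$ and its derivative are at most $8$. Finally $d^2/j\le2(d+d^2/m)$.
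\end{proof}

\section{Two facts about the jumps}
Let $\Delta=\alpha=1$. Let $\Pi$ be the set of the $N$ jumps in one interval, each described by its time $\tau$ before the end of the interval and its size $z$. For $f\ge0$, the Mecke equation \cite[Theorem~4.1]{LP}, applied to $f(\Pi)/N$, gives
\begin{equation}\label{mecke}
E[f(\Pi)]\ge\lambda\nu\int_0^1\!\int_0^\infty E\Big[\frac{f(\Pi\cup\{(\tau,z)\})}{N+1}\Big]e^{-z}\,dz\,d\tau.
\end{equation}

Mixing of Ornstein-Uhlenbeck processes is well known, see \cite{JMV}. We include a proof of the version we need, with constants that are uniform on compact parameter sets.

\begin{lemma}\label{mix}
The total variation distance between $\pi$ and the law of $V_k$ given $V_0=v$ is at most $C(1+v)e^{-ck}$. Consequently, the joint law of the observations up to time $i$ and those from time $i+k$ on is within $Ce^{-ck}$ of the product of its marginals.
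\end{lemma}
\begin{proof}
Start two processes at $v$ and at $v'\sim\pi$, with the same jumps. After $k$ steps they differ by $\gamma^k|v-v'|$. With probability $1-\gamma^{\nu k/2}$ there is a jump in the second half of the period. Given all jump times and the other sizes, its contribution to $V_k$ is exponential with rate at most $\alpha\gamma^{-k/2}$. The distance is therefore at most $\gamma^{\nu k/2}+\alpha\gamma^{k/2}E|v-v'|$. The second assertion follows from the Markov property.
\end{proof}

\end{document}
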